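\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts,hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title{Covering compact metric spaces by greedy entropy reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{abstract}
We strengthen the covering bound of Rolfes and Vallentin for compact metric spaces by letting the greedy algorithm decrease an entropic substitute for the uncovered volume. It follows that every compact homogeneous Riemannian manifold of dimension $n\ge3$ with nonnegative Ricci curvature is covered by balls of any given radius with density at most $\frac12 n\ln n+n\ln\ln n+5n$. This halves the leading term of their bound, and for spheres it improves the second term of Dumer's bound. We also show that, when only $n$-dimensional volume growth is assumed, their density bound is optimal up to an additive $O(\ln n)$.
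\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(X,d)$ is a compact metric space, $\omega$ is a Borel probability measure on $X$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. The \emph{covering number} $\cN(X,r)$ is the least number of balls of radius $r$ whose union is $X$. Rolfes and Vallentin \cite{RV} work under two assumptions:
\begin{enumerate}
\item[(a)] the number $\omega_s=\omega(B(x,s))$ does not depend on $x$,
\item[(b)] $\omega_s>0$ whenever $s>0$.
\end{enumerate}
Adapting Chv\'atal's analysis \cite{Chvatal} of the greedy algorithm, they prove
\begin{equation}\label{eq:RV}
\cN(X,r)\le\frac1{\omega_{r-\varepsilon}}\left(\ln\frac{\omega_{r-\varepsilon}}{\omega_\varepsilon}+1\right)\qquad(0<\varepsilon<r/2).
\end{equation}
Nasz\'odi \cite{Naszodi} obtained related bounds using finite nets. The product $\omega_r\cN(X,r)$ is the \emph{covering density}. Under the growth condition
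\begin{equation}\label{eq:growth}
\omega_s\ge (s/r)^n\omega_r\qquad(0\le s\le r),
\end{equation}
inequality \eqref{eq:RV} bounds it by $n\ln n+n\ln\ln n+n+o(n)$. This is the estimate of Rogers \cite{Rogers} as refined by G.~Fejes T\'oth \cite{FT}.

In \eqref{eq:RV} an uncovered point is thickened to a ball of radius $\varepsilon$, and the triangle inequality takes all of $\varepsilon$ off the radius $r$. We shall instead move the point at random, on many scales at once, and pay only for the information that is lost.

A \emph{blur} is a jointly measurable family of probability densities $q_s(z,\cdot)$ with respect to $\omega$, indexed by $s\in(0,1]$ and $z\in X$. For a probability measure $\nu$ on $X$ put
\[
\nu_s(y)=\int q_s(z,y)\,d\nu(z),\qquad J(\nu)=\int_0^1\!\!\int\nu_s\ln\nu_s\,d\omega\,ds\ \ge0 .
\]
We require $J$ to be finite on point masses. By convexity it is then finite on all finitely supported $\nu$. The \emph{blurred volume} of $U\subseteq X$ is
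\[
V(U)=\sup\{e^{-J(\nu)}:\nu\text{ is supported on a finite subset of }U\},\qquad V(\emptyset)=0.
\]
Call a pair $(Z,C)$ of random points of $X$ \emph{admissible} if $Z$ takes finitely many values, $C$ has law $\omega$, and $d(Z,C)>r$ almost surely. Thus $C$ is a random center and $Z$ is a point which it fails to cover. Let $Y_s$ have density $q_s(Z,\cdot)$ conditionally on $(Z,C)$, and write $I(\cdot\,;\cdot)$ for mutual information.

\begin{theorem}\label{thm:main}
Fix $r>0$ and a blur. Suppose that $0<w\le v<1$ satisfy
\begin{enumerate}
\item[(i)] $\int_0^1 I(Y_s;C)\,ds\ge-\ln(1-v)$ for every admissible pair $(Z,C)$,
\item[(ii)] $V(S)\ge w|S|$ for every finite $S\subseteq X$ with all mutual distances greater than $r$.
\end{enumerate}
Then
\[
\cN(X,r)\le\frac1v\left(\ln\frac vw+1\right).
\]
\end{theorem}

Inequality \eqref{eq:RV} is the case in which $q_s(z,\cdot)$ is uniform on $B(z,\varepsilon)$ for all $s$. A blur with two scales gives an explicit bound under the same assumptions (a) and (b). It trades most of $\omega_\varepsilon$ for the measure of a larger ball.

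\begin{corollary}\label{cor:two}
Assume (a) and (b). Let $\varepsilon,\delta>0$ with $\varepsilon+\delta\le r/2$, and let $\beta\in(0,1)$ satisfy
\[
\frac1{\omega_\delta}\int_{B(x,\delta)}\omega\bigl(B(y,r-\varepsilon)\setminus B(x,r-\varepsilon)\bigr)\,d\omega(y)\le\beta\,\omega_{r-\varepsilon}\quad\text{for all }x\in X.
\]
Then for every $\alpha\in(0,1)$
\[
\cN(X,r)\le\frac1{(1-\beta^\alpha)\,\omega_{r-\varepsilon}}\left(\ln\frac{\omega_{r-\varepsilon}}{\omega_\varepsilon^{\alpha}\,\omega_\delta^{1-\alpha}}+1\right).
\]
\end{corollary}

Our main application blurs with the heat kernel.

\begin{theorem}\label{thm:riem}
Let $X$ be a compact connected Riemannian manifold of dimension $n\ge3$ with a transitive isometry group and nonnegative Ricci curvature. Let $\omega$ be its normalized volume. Then for every $r>0$
\[
\omega_r\,\cN(X,r)\le\tfrac12n\ln n+n\ln\ln n+5n .
\]
For sufficiently large $n$, independently of $X$ and $r$, the term $5n$ can be replaced by $1.7n$.
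\end{theorem}

The theorem applies to spheres, projective spaces, Grassmannians, flat tori, and more generally to all quotients of compact connected Lie groups with the metric induced by a bi-invariant one. For this class we know of no earlier bound, valid for all radii, with a smaller leading term than the $n\ln n$ given by \eqref{eq:RV}.

For spheres and Euclidean space the constant $\frac12$ is due to Dumer \cite{Dumer}, and we do not lower it. There the gain is in the second term: the corrected version of \cite{Dumer} states the bound $\frac12n\ln n+3n\ln\ln n+3n$. Bukh, Gao, Liu, Pikhurko and Sun \cite{BGLPS} reached the constant $\frac12$ in $\R^n$ with controlled multiplicity, and proved that independent random centers cannot do better. In Section~\ref{sec:applications} we also obtain sharper bounds for large spherical caps and for symmetric convex bodies of small surface area.

Any substantial improvement of \eqref{eq:RV} has to use more than \eqref{eq:growth}. To state this, put
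\[
\Theta_n=\min_{0<\eta\le1/2}\frac{n\ln(1/\eta)}{(1-\eta)^n}=n\ln n+n\ln\ln n+n+o(n).
\]
For large $n$, \eqref{eq:RV} and \eqref{eq:growth} bound the covering density by $\Theta_n+3$; see Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$ there are a finite metric space $X$ with a transitive isometry group and a radius $r$ such that the uniform measure satisfies \eqref{eq:growth} and $\omega_r\,\cN(X,r)\ge\Theta_n-81\ln n$.
\end{theorem}

In the more restrictive setting of symmetric convex bodies, examples with covering density at least $cn\ln n$, for some constant $c>0$, were recently given in \cite{OpenAI}.

Several of our ingredients have precedents. Working on two scales is the idea of \cite{Dumer} and \cite{BGLPS}, and Corollary~\ref{cor:two} is an abstract form of it. Completing a partial covering by a separated set of uncovered points goes back to Rogers \cite{Rogers}. Mutual information on several scales is used in learning theory \cite{AAV}. Lemma~\ref{lem:heat} bounds the displacement of heat by its entropy production, as do Nash's moment estimate \cite{Nash} and Kuwada's lemma \cite{GKO}. The proof of Theorem~\ref{thm:lower} is a multiscale version of the fact that random subsets of a group cover it inefficiently; see \cite{BJR}.

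\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The covering is produced by Algorithm~\ref{algo}, which depends on an integer $N\ge0$. We make no claim about its running time.

\begin{algorithm}[h]
\caption{Greedy reduction of the blurred volume}\label{algo}
\begin{algorithmic}[1]
\State $U\gets X$
\For{$i=1,\ldots,N$}
\State Choose a center $c\in X$ with $V(U\setminus B(c,r))\le(1-v)V(U)$
\State $U\gets U\setminus B(c,r)$
\EndFor
\While{$U\ne\emptyset$}
\State Choose any center $c\in U$ and set $U\gets U\setminus B(c,r)$
\EndWhile
\end{algorithmic}
\end{algorithm}

The analysis takes two lemmas. The first shows that the choice in line~3 is always possible.

\begin{lemma}\label{lem:step}
For every $U\subseteq X$ there is $c\in X$ with $V(U\setminus B(c,r))\le(1-v)V(U)$.
\end{lemma}

\begin{proof}
Suppose not. Then $V(U)>0$, and for every $c$ there is a probability measure $\nu$ on a finite subset of $U\setminus B(c,r)$ with
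\begin{equation}\label{eq:bad}
J(\nu)<-\ln(1-v)-\ln V(U).
\end{equation}
Since the support is finite, the same $\nu$ serves all centers near $c$. By compactness there are a Borel partition $X=A_1\cup\dots\cup A_k$ and measures $\nu^1,\dots,\nu^k$ satisfying \eqref{eq:bad}, such that $\nu^i$ is supported on a finite subset of $U\setminus B(c,r)$ for every $c\in A_i$.

Let $C$ have law $\omega$, and given $C=c\in A_i$ let $Z$ have law $\nu^i$. This pair is admissible. The law $\bar\nu=\sum_i\omega(A_i)\nu^i$ of $Z$ is supported on a finite subset of $U$, so $J(\bar\nu)\ge-\ln V(U)$. Hence
\[
\int_0^1I(Y_s;C)\,ds=\sum_i\omega(A_i)J(\nu^i)-J(\bar\nu)<-\ln(1-v),
\]
which contradicts (i).
\end{proof}

The second lemma counts the centers and completes the proof.

\begin{lemma}
For some $N$, Algorithm~\ref{algo} covers $X$ with at most $\frac1v(\ln\frac vw+1)$ balls.
\end{lemma}

\begin{proof}
Since $V(X)\le1$, the set $U$ left by the first loop has $V(U)\le(1-v)^N$. The centers chosen in the second loop lie in this set, and their mutual distances exceed $r$. By (ii) and the monotonicity of $V$ there are at most $(1-v)^N/w$ of them. So the algorithm stops with a covering by at most $N+(1-v)^N/w$ balls.

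Average this expression over a Poisson variable $N$ with mean $\lambda=\frac1v\ln\frac vw\ge0$. The result is $\lambda+e^{-\lambda v}/w=\lambda+1/v$, and some $N$ does at least as well.
\end{proof}

\section{Applications of Theorem~\ref{thm:main}}\label{sec:applications}

We always verify (ii) by taking $\nu$ uniform on $S$. If $\sum_{z\in S}q_s(z,y)\le M_s$ for all $y$, then $\nu_s\le M_s/|S|$, and therefore
\begin{equation}\label{eq:w}
V(S)\ge|S|\exp\left(-\int_0^1\ln M_s\,ds\right).
\end{equation}

\subsection{Covering spaces with conditions (a) and (b)}

We use the Donsker--Varadhan inequality. If $\tilde C$ has the law of $C$ and is independent of $W$, then for bounded measurable $F\ge0$
\begin{equation}\label{eq:DV}
I(W;C)\ge\E\ln F(W,C)-\ln\E F(W,\tilde C).
\end{equation}

First let $q_s(z,\cdot)$ be uniform on $B(z,\varepsilon)$, where $\varepsilon<r/2$. Then \eqref{eq:w} gives (ii) with $w=\omega_\varepsilon$. Almost surely $d(Y_s,C)>r-\varepsilon$, and \eqref{eq:DV} for the indicator of this event gives (i) with $v=\omega_{r-\varepsilon}$. This recovers \eqref{eq:RV}. (If $\omega_{r-\varepsilon}=1$, one ball covers $X$ by (b).)

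\begin{proof}[Proof of Corollary~\ref{cor:two}]
Write $B_x=B(x,r-\varepsilon)$ and $v=(1-\beta^\alpha)\omega_{r-\varepsilon}$. Given $Z$, choose $Y$ uniformly in $B(Z,\varepsilon)$, and then $Y'$ uniformly in $B(Y,\delta)$. Let the blur produce $Y$ for $s\le\alpha$ and $Y'$ for $s>\alpha$.

Consider an admissible pair. Almost surely $C\notin B_Y$. Put $a=\Prob(C\in B_{Y'})$. Apply \eqref{eq:DV} to $W=Y'$, with $F(W,\cdot)$ equal to $\beta^\alpha$ on $B_{Y'}$ and to $1$ elsewhere. This gives
\[
I(Y';C)\ge\alpha a\ln\beta-\ln(1-v).
\]
Next take $W=(Y,Y')$, with $F(W,\cdot)$ equal to $0$ on $B_Y$, to $\beta^{\alpha-1}$ on $B_{Y'}\setminus B_Y$, and to $1$ elsewhere. By hypothesis $\E F(W,\tilde C)\le1-\omega_{r-\varepsilon}+\beta^\alpha\omega_{r-\varepsilon}=1-v$. Since $Y'$ and $C$ are independent given $Y$,
\[
I(Y;C)=I(W;C)\ge(\alpha-1)a\ln\beta-\ln(1-v).
\]
In $\alpha I(Y;C)+(1-\alpha)I(Y';C)$ the terms containing $a$ cancel, so (i) holds.

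Given $Z=z$, the densities of $Y$ and $Y'$ are bounded by $1/\omega_\varepsilon$ and $1/\omega_\delta$, and both vanish outside $B(z,r/2)$. These balls are disjoint for $z\in S$. By \eqref{eq:w}, condition (ii) holds for $\omega_\varepsilon^\alpha\omega_\delta^{1-\alpha}$, and hence for the smaller number $w=(1-\beta^\alpha)\omega_\varepsilon^\alpha\omega_\delta^{1-\alpha}\le v$.
\end{proof}

For example, for Euclidean balls in a large flat torus one may take $\beta=\sqrt n\,\delta/(r-\varepsilon)$. For fixed $\alpha$, the choices $\varepsilon=r/(n\ln n)$ and $\delta=rn^{-1/2-\alpha}$ then give density at most $(\frac12+2\alpha+o(1))n\ln n$.

\subsection{Covering homogeneous manifolds}

Let $X$ be a compact connected $n$-dimensional Riemannian manifold with normalized volume $\omega$ and Riemannian distance $\rho$. Let $p_t$ be the kernel of $e^{t\Delta}$ with respect to $\omega$. For $\varepsilon>0$ we use the blur
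\begin{equation}\label{eq:blur}
q_s=p_{\varepsilon^2s^2/2}.
\end{equation}
The standard small-time Gaussian estimate gives $p_t(z,y)=O(t^{-n/2})$ and $\int\rho(z,y)^2p_t(z,y)\,d\omega(y)=O(t)$ as $t\to0$, uniformly on $X$. The constants may depend on $X$; they do not enter our bounds. In particular $J$ is finite.

The following lemma is the key estimate. It needs no curvature assumption and does not involve the dimension.

\begin{lemma}\label{lem:heat}
Let $u\ge0$ be $1$-Lipschitz with respect to $\rho$, and let $\nu$ be a probability measure concentrated on $\{u=0\}$. Then
\[
J(\nu)\ge-\ln\int e^{-u^2/\varepsilon^2}\,d\omega .
\]
\end{lemma}

\begin{proof}
The function $f=\nu_s$ is smooth and positive, and $\partial_sf=\varepsilon^2s\Delta f$. Put
\[
E(s)=\int f\ln f\,d\omega,\qquad m(s)=\int u^2f\,d\omega,\qquad\Phi(s)=sE(s)+\frac{m(s)}{\varepsilon^2s}.
\]
Integration by parts yields
\[
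\Phi'(s)=E(s)-\int\left(\varepsilon^2s^2\frac{|\nabla f|^2}f+2u\langle\nabla u,\nabla f\rangle+\frac{u^2f}{\varepsilon^2s^2}\right)d\omega .
\]
The integrand is nonnegative because $|\nabla u|\le1$ almost everywhere. Thus $\Phi'\le E$.

We have $u(y)\le\rho(z,y)$ for $\nu$-almost every $z$. So the small-time estimates give $m(s)=O(s^2)$ and $0\le E(s)=O(\ln(1/s))$, whence $\Phi(s)\to0$ as $s\to0$. Therefore
\[
J(\nu)=\int_0^1E(s)\,ds\ge\Phi(1)=-\int\nu_1\ln\frac{e^{-u^2/\varepsilon^2}}{\nu_1}\,d\omega\ge-\ln\int e^{-u^2/\varepsilon^2}d\omega,
\]
the last step by Jensen's inequality.
\end{proof}

From this we deduce (i). For later use we allow $d$ to be any metric which induces the topology of $X$. We may assume $B(c,r)\ne X$, since otherwise the covering density is $1$. Put $u_c(y)=\rho(y,X\setminus B(c,r))$.

\begin{lemma}\label{lem:v}
Suppose a compact group acts transitively on $X$ and preserves both $\rho$ and $d$. Let $\kappa>0$ satisfy
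\[
\omega(\{y\in B(c,r):u_c(y)<t\})\le\kappa t\,\omega_r\quad\text{for all }t>0 .
\]
For $\mu>1$ set $\varepsilon=2/(\sqrt\pi\mu\kappa)$. Then the blur \eqref{eq:blur} satisfies (i) with $v=(1-1/\mu)\,\omega_r$.
\end{lemma}

\begin{proof}
Let $(Z,C)$ be admissible, and let $\tau$ be an independent group element with Haar distribution. Put $(Z',C',Y_s')=(\tau Z,\tau C,\tau Y_s)$. As $\omega$ is invariant, $C'$ has law $\omega$ and is independent of $\tau$. Hence
\[
I(Y_s';C')\le I(Y_s',\tau;C')=I(Y_s';C'\mid\tau)=I(Y_s;C).
\]
By transitivity $Y_s'$ has law $\omega$. By invariance of the heat kernel it has density $q_s(Z',\cdot)$ given $(Z',C')$. Writing $\nu^c$ for the law of $Z'$ given $C'=c$, we get
\[
\int_0^1I(Y_s';C')\,ds=\int J(\nu^c)\,d\omega(c).
\]
For almost every $c$ the measure $\nu^c$ is concentrated on $X\setminus B(c,r)$, where $u_c=0$. Moreover,
\[
\int_{B(c,r)}e^{-u_c^2/\varepsilon^2}d\omega\le\int_0^\infty\kappa t\,\omega_r\,\frac{2t}{\varepsilon^2}e^{-t^2/\varepsilon^2}dt=\frac{\sqrt\pi}2\kappa\varepsilon\,\omega_r=\frac{\omega_r}\mu .
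\]
So $\int e^{-u_c^2/\varepsilon^2}d\omega\le1-v$, and Lemma~\ref{lem:heat} gives $J(\nu^c)\ge-\ln(1-v)$.
\end{proof}

Now let $d=\rho$ and let the Ricci curvature be nonnegative. We need two classical facts. By the Bishop--Gromov theorem, $\omega_s/s^n$ is nonincreasing in $s$. By the Harnack inequality of Li and Yau \cite{LY}, for $t,h>0$
\begin{equation}\label{eq:LY}
p_t(z,y)\le\left(1+\frac ht\right)^{n/2}e^{d(z,x)^2/(4h)}\,p_{t+h}(x,y).
\end{equation}

\begin{lemma}\label{lem:gamma}
Let $X$ be as in Theorem~\ref{thm:riem}, and let $\gamma\ge1$ satisfy $\omega_r-\omega_{r-t}\le\gamma\,(t/r)\,\omega_r$ for $0\le t\le r$. Then for every $\mu>1$
\[
\omega_r\,\cN(X,r)\le\frac\mu{\mu-1}\left(\frac n2\ln\left(4+\frac{\pi\mu^2\gamma^2}{4n}\right)+\frac{3n}2+1\right).
\]
\end{lemma}

\begin{proof}
Since $u_c(y)\ge r-d(y,c)$, Lemma~\ref{lem:v} applies with $\kappa=\gamma/r$. Take $\varepsilon$ and $v$ from that lemma, and put
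\[
Q=4+\frac{r^2}{n\varepsilon^2}=4+\frac{\pi\mu^2\gamma^2}{4n}.
\]
Let $S$ be as in (ii). Use \eqref{eq:LY} with $t=\varepsilon^2s^2/2$ and $h=r^2/(8n)$, average over $x\in B(z,r/2)$, and sum over $z\in S$. These balls are disjoint, $p_{t+h}(\cdot,y)$ has integral $1$, and $\omega_{r/2}\ge2^{-n}\omega_r$. Consequently
\[
\sum_{z\in S}q_s(z,y)\le\left(1+\frac{r^2}{4n\varepsilon^2s^2}\right)^{n/2}\frac{e^{n/2}}{\omega_{r/2}}\le\frac{(eQ)^{n/2}}{s^n\,\omega_r}.
\]
Since $\int_0^1\ln(1/s)\,ds=1$, inequality \eqref{eq:w} gives (ii) with $w=v\,e^{-3n/2}Q^{-n/2}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riem}]
We have $\omega_{r-t}\ge(1-t/r)^n\omega_r\ge(1-nt/r)\,\omega_r$, so Lemma~\ref{lem:gamma} applies with $\gamma=n$. Put $\ell=\ln n>1$ and $\mu=\ell+2\le3\ell$. Then $4+\frac\pi4\mu^2n\le\mu^2n$. As $\ln3+\frac32+\frac13<3$, the large bracket is at most $nA$, where $A=\frac\ell2+\ln\ell+3$. Since $A\le2(\ell+1)$, the density is at most
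\[
nA\left(1+\frac1{\ell+1}\right)\le n(A+2),
\]
which is the first claim. For large $n$ take $\mu=\frac12\ln n$ instead. The bound becomes
\[
\tfrac12n\ln n+n\ln\ln n+\left(\tfrac52+\ln\tfrac{\sqrt\pi}4+o(1)\right)n,
\]
and $\frac52+\ln\frac{\sqrt\pi}4<1.69$.
\end{proof}

\subsection{Covering the $n$-dimensional sphere}

Theorem~\ref{thm:riem} applies to caps of every radius. For caps close to a hemisphere, Lemma~\ref{lem:gamma} gives more. B\"or\"oczky and Wintsche \cite{BW} found the order $n\ln L$ below, with an unspecified constant factor.

\begin{corollary}
Let $n\ge4$, $0<r<\pi/2$ and $L=3+n\cos^2r$. The covering density of $S^n$ by caps of angular radius $r$ is at most
\[
\tfrac12n\ln L+n\ln\ln L+O(n),
\]
with an absolute implied constant.
\end{corollary}

\begin{proof}
It suffices to apply Lemma~\ref{lem:gamma} with $\mu=1+\ln L$ and some $\gamma=O(\sqrt{nL})$. For $r\le\pi/3$ we take $\gamma=n$.

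Let $r>\pi/3$. The function $\omega_s$ is proportional to $\int_0^s\sin^{n-1}x\,dx$, which is convex on $[0,\pi/2]$. So we may take
\[
\gamma=r\sin^{n-1}r\Big/\int_0^r\sin^{n-1}x\,dx .
\]
For $0\le t\le(nL)^{-1/2}$ we have $\sin(r-t)\ge\sin r-t\cos r-t^2/2\ge(1-3/n)\sin r$. Therefore $\gamma\le r(1-3/n)^{1-n}\sqrt{nL}=O(\sqrt{nL})$.
\end{proof}

\subsection{Covering $n$-dimensional Euclidean space}

Rolfes and Vallentin derive from \eqref{eq:RV} the density bound $\frac\mu{\mu-1}(n\ln(\mu n)+1)$. We show that the dimension inside the logarithm can be replaced by the surface area.

\begin{corollary}
Let $K=-K\subseteq\R^n$ be a convex body of volume $1$ and surface area $\sigma$. For every $\mu>1$, translates of $K$ cover $\R^n$ with density at most
\[
\frac\mu{\mu-1}\bigl(n\ln(\mu\sigma)+1\bigr).
\]
\end{corollary}

\begin{proof}
Choose $R$ so large that the translates of $K$ by $R\mathbb Z^n$ are disjoint. On $X=\R^n/R\mathbb Z^n$ let $\rho$ be the Euclidean distance and $d$ the distance induced by the norm with unit ball $K$. Take $r=1$, so that $\omega_r=R^{-n}$. A covering of $X$ lifts to a covering of $\R^n$ with the same density.

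The inner parallel bodies of $K$ have surface area at most $\sigma$. So the points of $K$ within distance $t$ of its boundary have volume at most $\sigma t$. Lemma~\ref{lem:v} now gives (i) with $\varepsilon=2/(\sqrt\pi\mu\sigma)$ and $v=(1-1/\mu)R^{-n}$.

For (ii), let $g$ be the law of a centered Gaussian vector $\xi$ with covariance $\varepsilon^2\mathrm{Id}$, and put $M=K/2$. Anderson's inequality \cite{Anderson} says that $g(M-y)\le g(M)$ for all $y$. Also $\vol(M\setminus(M-\xi))\le\frac12\int_{\partial M}|\langle\xi,\mathbf n\rangle|$, where $\mathbf n$ is the unit normal. The ratio of surface area to volume of $M$ is $2\sigma$, so averaging over $y\in M$ gives
\[
g(M)\ge1-\frac{\E\vol(M\setminus(M-\xi))}{\vol M}\ge1-\sigma\varepsilon\sqrt{2/\pi}\ge1-\frac1\mu .
\]
By the symmetry of $M$ we have $g(x+M)\ge e^{-|x|^2/(2\varepsilon^2)}g(M)$ for all $x$.

Let $S$ be as in (ii) and let $\tilde S$ be its preimage in $\R^n$. For fixed $y$ the sets $z-y+M$, $z\in\tilde S$, are disjoint. Hence $\sum_{z\in\tilde S}e^{-|z-y|^2/(2\varepsilon^2)}\le1/g(M)$, and for $s\le1$
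\[
\sum_{z\in S}q_s(z,y)=\frac{R^n}{(\sqrt{2\pi}\,\varepsilon s)^n}\sum_{z\in\tilde S}e^{-|z-y|^2/(2\varepsilon^2s^2)}\le\frac1{v\,(\sqrt{2\pi}\,\varepsilon s)^n}.
\]
Since $\sqrt{2\pi}\,\varepsilon/e=2\sqrt2/(e\mu\sigma)\ge1/(\mu\sigma)$, inequality \eqref{eq:w} gives (ii) with $w=v(\mu\sigma)^{-n}$. Finally $w\le v$, because $\sigma\ge1$ by the isoperimetric inequality.
\end{proof}

The ball of volume $1$ has $\sigma\le\sqrt{2\pi en}$. The regular cross-polytope of volume $1$ has $\sigma=2n^{3/2}/(n!)^{1/n}\le2e\sqrt n$. Taking $\mu=\ln n$, we see that both cover space with density at most $\frac12n\ln n+n\ln\ln n+O(n)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In this section $n$ is sufficiently large. We first justify the statements about $\Theta_n$ made in the introduction. Let $F(\eta)=n\ln(1/\eta)(1-\eta)^{-n}$, so that $F(\eta)\ge n\ln(1/\eta)e^{n\eta}$. This lower bound increases on $[1/n,1/2]$, so $F\ge e\,n\ln n$ there. For $\eta\le1/n$,
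\[
F(\eta)\ge n\ln(1/\eta)+n^2\eta\ln n\ge n\ln n+n\ln\ln n+n,
\]
and $\eta=1/(n\ln n)$ attains this value up to $o(n)$. So the minimizer is at most $1/n$. Using it as $\varepsilon/r$ in \eqref{eq:RV} gives density at most $\Theta_n+3$ under \eqref{eq:growth}.

We turn to the construction. Set
\[
m=n^2,\qquad r=2m-\tfrac12,\qquad\theta=\Theta_n-80\ln n,\qquad N=\lfloor n\theta\rfloor\le n^3,
\]
and for $1\le j\le m$ set
\[
\eta_j=\frac jr\le0.51,\qquad a_j=\frac1n\min\left\{1,(1-\eta_j)^n+\frac2n\right\}.
\]
Then $1/n=a_1\ge\dots\ge a_m\ge2/n^2$. Put $a_{m+1}=0$. Choose a group $X=\mathbb F_2^k$ with uniform measure $\omega$, and subgroups
\[
\{0\}=H_1\subseteq\dots\subseteq H_m\qquad\text{with}\qquad\eta_j^n\le\omega(H_j)<2\eta_j^n .
\]
In particular $|X|\le r^n$.

Define $b_j$ by $1-b_j=(1-a_j)/(1-a_{j+1})$. At each level $j$, mark each coset of $H_j$ with probability $b_j$, all choices being independent. Let $D_j$ be the union of the cosets marked at levels $j,\dots,m$. Then $D_1\supseteq\dots\supseteq D_m$, $D_j+H_j=D_j$, and $\E\,\omega(D_j)=a_j$.

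\begin{lemma}\label{lem:random}
With probability $1-o(1)$, we have $|\omega(D_j)-a_j|\le n^{-3}$ for all $j$, and no $N$ translates of $D_1$ cover $X$.
\end{lemma}

\begin{proof}
The parts of $D_j$ in different cosets of $H_m$ are independent. So $\omega(D_j)$ has variance at most $\omega(H_m)\le2(0.51)^n$, and Chebyshev's inequality proves the first assertion.

For the second we use Janson's inequality \cite[Theorem 2.14]{JLR}. Consider a random subset of a finite set, with independent elements, and let $E_x$ be the event that it contains a given set $T_x$. Let $\lambda=\sum_x\Prob(E_x)$. Let $\bar\Delta$ be the sum of $\Prob(E_x\cap E_y)$ over all ordered pairs with $T_x\cap T_y\ne\emptyset$, including $x=y$. Then the probability that no $E_x$ occurs is at most $\exp(-\lambda^2/(2\bar\Delta))$.

Our random subset consists of the unmarked pairs (level, coset). Fix $P\subseteq X$ with $|P|=N$, and let $T_x$ consist of the pairs whose coset meets $x+P$. Then $E_x$ says that $x\notin P+D_1$. If $P$ meets $N_i$ cosets of $H_i$, then $\Prob(E_x)=\prod_i(1-b_i)^{N_i}$ for every $x$.

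Suppose that $j$ is the lowest level at which $T_x$ and $T_y$ meet. Then $x+y\in P+P+H_j$, which holds for at most a fraction $N^2\omega(H_j)$ of all pairs $(x,y)$. Furthermore
\[
\Prob(E_x\cap E_y)\le\Prob(E_x)\prod_{i<j}(1-b_i)^{N_i}\le\Prob(E_x)^2(1-a_j)^{-N}.
\]
Using $-\ln(1-a_j)\le a_j+a_j^2\le\frac1n((1-\eta_j)^n+\frac3n)$ and $\theta\le\Theta_n\le2n\ln n$, we obtain
\[
\frac{\bar\Delta}{\lambda^2}\le N^2\sum_{j=1}^m\omega(H_j)(1-a_j)^{-N}\le2n^{12}\sum_{j=1}^m\eta_j^n\,e^{\theta(1-\eta_j)^n}.
\]

Each term of the last sum is at most $n^{-20}$. Indeed, if $\eta_j\le n^{-1/2}$, then by the definition of $\Theta_n$ its logarithm is at most
\[
-\left(1-\frac\theta{\Theta_n}\right)n\ln\frac1{\eta_j}\le-20\ln n .
\]
If $\eta_j>n^{-1/2}$, then $\theta(1-\eta_j)^n\le1$ and the term is at most $e\,(0.51)^n$.

Thus $\bar\Delta/\lambda^2\le2n^{-6}$, and $P+D_1=X$ has probability at most $e^{-n^6/4}$. There are at most $|X|^N\le e^{n^5}$ sets $P$, so a union bound finishes the proof.
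\end{proof}

Fix an outcome of positive probability as in Lemma~\ref{lem:random}. The set $D_m$ is nonempty. After translating all $D_j$ by one of its elements we may assume $H_m\subseteq D_m$. With $D_0=X$, define
\[
\|x\|=\begin{cases}\min\{j:x\in H_j\}-1,&x\in H_m,\\ 2m-\max\{j:x\in D_j\},&x\notin H_m,\end{cases}
\qquad d(x,y)=\|x+y\|.
\]

\begin{lemma}
The function $d$ is a translation invariant metric, $B(0,r)=D_1$, and \eqref{eq:growth} holds.
\end{lemma}

\begin{proof}
For $1\le j\le m$ we have $\|x\|\le j-1$ exactly on $H_j$, and $\|x\|\le2m-j$ exactly on $D_j$. In particular $B(0,r)=D_1$, and $\|x\|=0$ only for $x=0$.

We check that $\|x+y\|\le\|x\|+\|y\|$, noting that the left side never exceeds $2m$. If $x,y\in H_m$, this holds because the $H_j$ are nested subgroups. If $x,y\notin H_m$, the right side is at least $2m$. Finally let $y\in H_m$ and $\|x\|=2m-j$ with $0\le j\le m$. Either $\|y\|\ge j$, and the right side is at least $2m$, or $y\in H_j$, and then $x+y\in D_j$ and $\|x+y\|\le\|x\|$.

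It remains to prove \eqref{eq:growth}. If $s<m$, then $B(0,s)=H_j$ with $j=\lfloor s\rfloor+1$, so $\omega_s\ge(s/r)^n$. If $m\le s\le r$, then $B(0,s)=D_j$ with $j=2m-\lfloor s\rfloor$. When $a_j=1/n$, we have $b_i=0$ for $i<j$, so $D_j=D_1$ and there is nothing to prove. Otherwise we use $s/r\le1-\eta_j+3/(2r)$, which implies $(s/r)^n\le(1-\eta_j)^n+1/n$. Hence
\[
\omega_s\ge\frac1n\left(\Bigl(\frac sr\Bigr)^n+\frac1n\right)-\frac1{n^3}\ge\Bigl(\frac sr\Bigr)^n\left(\frac1n+\frac1{n^3}\right)\ge\Bigl(\frac sr\Bigr)^n\omega_r.\qedhere
\]
\end{proof}

By the two lemmas, $\cN(X,r)\ge N+1\ge n\theta$ and $\omega_r\ge n^{-1}-n^{-3}$. The covering density is therefore at least $(1-n^{-2})\theta\ge\Theta_n-81\ln n$, which proves Theorem~\ref{thm:lower}.

\end{document}
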